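# How Many Classes Are Enough? Sharp Guarantees for Class-Based Dedicated Storage under Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully dedicated storage saves travel time over randomized storage. We ask what share of this saving K classes secure for every set of indivisible products, under single command operation and the constant-space assumption. On the worst rack with R locations, two classes secure exactly $1/H_R$, where $H_R$ is an explicit sum within $1/16$ of $1+\frac12\ln(R-1)$. As $R/K\to\infty$, K classes secure asymptotically $(\tanh s)/s$, where $s=\ln(R/K)/(2(K-1))$. On a fixed continuum rack whose travel time is Hölder at both ends, $K^2$ times the worst lost share converges to a constant, which we determine. Classes formed by the product activity index (PAI) attain all these guarantees. We also bound the share for small K under a concavity condition on the rack. In particular, five classes always secure 90% on a linear rack and 85% on a square-in-time continuum rack, but can secure less than 68% on a rack with 10,000 locations.

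**Keywords:** class-based dedicated storage, number of classes, worst-case analysis, coarse matching, AS/RS

## 1. Introduction

A K-class-based storage policy divides the products into K classes and stores each class at random within its own zone. One class gives randomized storage, and one class per product gives fully dedicated storage. Tompkins and White (1984) recommended three to five classes. Yang (2003) studied two classes with indivisible products and arbitrary travel times, under the *constant-space assumption* that a class needs the sum of the space requirements of its products. Yang's heuristic ALGPTN[2] starts from the best cut of the PAI ordering and is shown to improve on randomized storage. This leaves the question of how large the improvement must be, and how many classes make it nearly complete.

Hausman, Schwarz and Graves (1976) and Rosenblatt and Eynan (1989) computed such savings for particular demand curves. Yu, de Koster and Guo (2015) did so when the space requirement depends on the classes. The closest general results concern coarse matching, which has the same objective with divisible populations. Wilson (1989) obtained losses of order $1/K^2$. McAfee (2002) showed that two classes secure one half when both distributions satisfy hazard rate conditions. Shao (2016) bounded the lost share by multiples of $1/K^2$. To our knowledge, the sharp guarantees were not known when one or both distributions are unrestricted.

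In this paper the demand is unrestricted and products cannot be split. Section 2 defines the guaranteed share. Section 3 finds it exactly for two classes. Section 4 gives racks on which no fixed number of classes secures a fixed share. Section 5 contains the main results: the $(\tanh s)/s$ law for the worst rack (Proposition 7), the sharp constant for a given rack (Proposition 8), and a bound for few classes (Proposition 10). Table 1 lists the symbols.

**Table 1.** Symbols

| Notation | Meaning |
|---|---|
| $r_i,\ d_i$ | space requirement and retrieval rate of product $i$, both positive |
| $R,\ D$ | $\sum r_i$ and $\sum d_i$ |
| $a_i$ | $d_i/r_i$, the PAI, numbered so that $a_1\ge\dots\ge a_n$ |
| $p_i,\ p(C)$ | $r_i/R$ and $\sum_{i\in C}p_i$ |
| $t,\ \bar t$ | one-way travel time and its mean over the rack |
| $G(P),\ G$ | savings of partition $P$ and of fully dedicated storage |
| $\sigma_K,\ \sigma_K^*$ | shares guaranteed by PAI-ranked and by optimal partitions |
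| $\varphi(s)$ | $(\tanh s)/s$ |

## 2. K-Class-Based Storage Problem

Order the locations by travel time and scale the total space to 1. A *rack* is a bounded, nondecreasing, nonconstant function $t\ge0$ on $(0,1)$. We consider two kinds.

- In an *R-location rack*, which is Yang's model, $t=t_j$ on $((j-1)/R,\,j/R)$ and the $r_i$ are integers. The admissible cuts are the points $j/R$ with $0<j<R$.
- In a *continuum rack*, the $r_i$ are arbitrary positive reals and every point of $(0,1)$ is an admissible cut. The function $t$ may have jumps.

A partition $P=(C_1,C_2,\dots)$ receives consecutive zones of lengths $p(C_1),p(C_2),\dots$. It is *ranked* if its classes are successive runs of $1,\dots,n$. If $\bar t_k$ is the mean of $t$ on zone $k$, the expected single command travel time is
$$E(SC\mid P)=\frac2D\sum_k \bar t_k\sum_{i\in C_k}d_i .$$
Randomized storage takes $2\bar t$. We normalize the saving as
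$$G(P)=\frac{D}{2R}\,\{2\bar t-E(SC\mid P)\},$$
and write $G$ for the saving of the ranked partition into singletons. Define
$$\sigma_K(t)=\inf_{\text{product sets with }G>0}\ \ \max_{P\text{ ranked, at most }K\text{ classes}}\frac{G(P)}G .$$
Define $\sigma_K^*(t)\ge\sigma_K(t)$ in the same way with all partitions allowed. Let $\sigma_K[R]$ and $\sigma_K^*[R]$ be the infima over all R-location racks.

Put $x_i=p_1+\dots+p_i$. We call $(x_{i-1},x_i)$ the *block* of product $i$, and its endpoints *boundaries*. Let $a(x)=a_i$ on this block, and let $b_i$ be the mean of $\bar t-t$ on it. Then $b_1\ge\dots\ge b_n$ and $\sum p_ib_i=0$. Means $a_C,b_C$ and covariances over a class $C$ use weights proportional to $p_i$.

The functions
$$\ell(x)=\int_0^x\Big(a-\frac DR\Big),\qquad g(x)=\int_0^x(\bar t-t)$$
are concave and vanish at 0 and 1. Let $dt$ and $\nu=-da$ denote Stieltjes measures on $(0,1)$. For a finite set $X$ of cuts, let $\ell_X$ and $g_X$ be the linear interpolants on $X\cup\{0,1\}$. Writing $\Delta$ for increments over the cells of $X$, define
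$$G(X)=\sum_{\text{cells}}\frac{\Delta\ell\,\Delta g}{\Delta x}=\int\ell_X\,dt=\int g_X\,d\nu. \tag{1}$$
The last two equalities follow by integration by parts. By concavity, adding cuts never decreases $G(X)$.

**Property 1.** (i) If $P$ has cut set $X$, then
$$G(P)\le G(X)\le G=\int\ell\,dt=\int g\,d\nu ,$$
and $G(P)=G(X)$ if $P$ is ranked.

(ii) For ranked $P$ and every real $\alpha$,
$$G(P)=\sum_{C\in P}p(C)(a_C-\alpha)\,b_C,\qquad G-G(P)=\sum_{C\in P}p(C)\operatorname{Cov}_C(a,b). \tag{2}$$
The term $p(C)\operatorname{Cov}_C(a,b)$, called the *loss* of $C$, equals the integral of $g-g_X$ against $\nu$ over the zone of $C$.

**Proof:** Let $Q$ be the piecewise linear function with $Q(0)=0$ and slope $a_{C_k}-D/R$ on zone $k$. By definition, $G(P)=\int Q'g'=\int Q\,dt$. Among sets of given total space, none has more demand than the fractional PAI prefix of that size. Hence $Q\le\ell$ at each cut, with equality for ranked $P$, and $Q\le\ell_X\le\ell$. This proves (i).

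The first formula in (2) follows from (1) and $\sum p(C)b_C=0$. Subtracting it from the same formula for singletons gives the second. Finally, the loss of $C$ is $\int a\,(g-g_X)'$ over its zone, and we integrate by parts. ∎

Every concave piecewise linear function that vanishes at 0 and 1 and breaks at admissible cuts is the $\ell$ of some product set. Take one product per piece, with PAI equal to the slope plus a large constant. Such a function is likewise the $g$ of some rack.

## 3. An Exactly Solvable Case: Two Classes

By (1), a single cut at $x$ has
$$G(\{x\})=\frac{\ell(x)g(x)}{x(1-x)}=\frac{\ell(x)}{w(x)},\qquad\text{where } w(x)=\frac{x(1-x)}{g(x)}. \tag{3}$$
Throughout the paper, $\gamma$ denotes the largest saving of a ranked partition into two classes.

### 3.1 A given rack

Let $\hat w$ be the least nonnegative concave function on $[0,1]$ with $\hat w\ge w$ at all admissible cuts.

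**Proposition 2.** For every rack, $\sigma_2(t)=1\big/\int\hat w\,dt$. If $\hat w=w$ at all admissible cuts, then $\sigma_2^*(t)$ has the same value.

**Proof:** By (3), $\ell\le\gamma\hat w$ at all boundaries. Since $\ell$ is linear on blocks and $\hat w$ is concave, this holds everywhere. Thus $G\le\gamma\int\hat w\,dt$.

Conversely, let $Y$ be a nonempty finite set of admissible cuts. Let $\ell$ be the upper hull of $(0,0)$, $(1,0)$ and the points $(x,w(x))$, $x\in Y$, with one product per edge. Then $\gamma=1$. For an R-location rack, let $Y$ contain all admissible cuts, so that $\ell=\hat w$. For a continuum rack, let $Y$ increase to a dense set, so that $\ell\uparrow\hat w$ on $(0,1)$ and $G\to\int\hat w\,dt$.

If $\hat w=w$ at all admissible cuts, these instances have $\ell\le w$ there, so no two-class partition saves more than 1. ∎

For example, the rack in Yang's counterexample has $t_j=1$ for $j\le16$ and $t_j=2$ for $17\le j\le30$. Here $w(j/30)=\max\{(30-j)/14,\ j/16\}$, and $\sigma_2=1/\hat w(16/30)\approx0.517$.

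### 3.2 The worst rack

Let $m(x)=\sqrt{x(1-x)}$, let $m_R$ be its interpolant at the multiples of $1/R$, and put
$$H_R=\int_0^1 (m_R')^2=\frac1R\sum_{j=1}^R\Big(\sqrt{j(R-j)}-\sqrt{(j-1)(R-j+1)}\Big)^2 .$$

**Proposition 3.** For every $R\ge2$, $\sigma_2[R]=\sigma_2^*[R]=1/H_R$.

**Proof:** Let $f$ interpolate the concave function $\sqrt{\ell g}$ at the boundaries. On each block, the arithmetic–geometric mean inequality gives $\Delta\ell\,\Delta g\le(\Delta f)^2$. Hence $G\le\int (f')^2$.

Put $h=\sqrt\gamma\,m_R$. By (3), $f\le h$ at the boundaries, and therefore everywhere. Since $h+f$ is concave,
$$\int (h')^2-\int (f')^2=\int(h-f)\,d\big(-(h+f)'\big)\ge0 .$$
Thus $G\le\gamma H_R$.

For the converse, take $R$ products of size 1 and $\ell=g=m_R$. Then $G=H_R$, and (3) equals 1 at every admissible cut. ∎

Consequently ALGPTN[2] always secures the share $1/H_R$, and no two-class algorithm has a better guarantee in terms of $R$.

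## 4. Counterexample

The last instance extends to a counterexample to any rule that prescribes a fixed number of classes for all racks. Square-root profiles are known to play a similar role in rounding vectors to 0–1 vectors (Lev, 2015) and in approximating concave functions (Magnanti and Stratila, 2004).

For an integer $1\le q\le R/2$, take products of sizes $q,1,\dots,1,q$. Let $\ell=g$ interpolate $m$ at their boundaries, and put $V=\frac12\ln(R/q-1)$.

**Proposition 4.** This instance satisfies
$$1+V-\frac1{16q^2}\le G\le1+V .$$
Every partition into at most $K\ge2$ classes satisfies
$$G(P)\le1+(K-2)\tanh\frac V{K-2},$$
where the last term is 0 if $K=2$.

**Proof:** Put $u(x)=\frac14\ln\frac x{1-x}$. On a cell with endpoints $\sin^2\theta_0<\sin^2\theta_1$,
$$\frac{(\Delta m)^2}{\Delta x}+\Delta x=\frac{\sin(\theta_1-\theta_0)}{\sin(\theta_1+\theta_0)}=\tanh\Delta u ,$$
which is 1 for each of the two end cells. So for a nonempty set $X$ of interior boundaries,
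$$G(X)=1+\sum_{\text{inner cells}}\tanh\Delta u. \tag{4}$$

When $X$ contains all interior boundaries, the inner increments $\delta_j$, $q<j\le R-q$, sum to $V$. They satisfy $\delta_j\le\frac14\big(\frac1{j-1}+\frac1{R-j}\big)$. Therefore
$$0\le\sum_j(\delta_j-\tanh\delta_j)\le\frac13\sum_j\delta_j^3\le\frac1{24}\sum_{k\ge q}k^{-3}\le\frac1{16q^2},$$
which gives the bounds on $G$.

Now let $X$ be the cut set of any partition. Move its cuts below $q/R$ to $q/R$, and its cuts above $1-q/R$ to $1-q/R$. This does not lower $\ell_X$ on $[q/R,\,1-q/R]$, which carries $dt$. The bound on $G(P)$ follows from Property 1, (4) and the concavity of $\tanh$. ∎

Taking $q=1$ gives
$$\tfrac{15}{16}+\tfrac12\ln(R-1)\le H_R\le1+\tfrac12\ln(R-1).$$
For $R=10{,}000$ this instance has $G>5.54$, while five classes save less than $3.74$. Their share is below 68%.

## 5. Performance Bounds for K Classes

### 5.1 Two grouping properties

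Both properties use a randomly shifted grid, as in dithered quantization (Schuchman, 1964). We apply the grid to a score that combines the PAI of a product with its travel time, so no product is split.

**Property 5.** (i) Suppose that the numbers $a_i-\alpha$ and $b_i$, $i\in C$, are all nonnegative or all nonpositive. Put $y_i=\sqrt{(a_i-\alpha)b_i}$. For every real $c$,
$$p(C)(a_C-\alpha)b_C\ge\sum_{i\in C}p_i(2cy_i-c^2).$$
Equivalently, the loss of $C$ is at most $\sum_{i\in C}p_i(y_i-c)^2$.

(ii) Let $s>0$ and let $U$ be uniform on $[0,1]$. For integers $k$, give the bin $[e^{2s(k+U)},e^{2s(k+1+U)})$ the center $e^{2s(k+U)+s}/\cosh s$. If $c$ is the center of the bin containing a fixed $y>0$, then
$$\mathbb E(2cy-c^2)=\varphi(s)\,y^2 .$$

**Proof:** (i) By the Cauchy–Schwarz inequality, $(a_C-\alpha)b_C\ge y_C^2\ge2cy_C-c^2$, where $y_C$ is the mean of $y$ over $C$.

(ii) We have $c/y=e^v/\cosh s$ with $v$ uniform on $[-s,s]$. Both $c/y$ and $(c/y)^2$ have mean $\varphi(s)$. ∎

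For an open interval $I$, let $T(I)$ denote its mass under $dt$.

**Property 6.** For every integer $k\ge1$, the products whose blocks lie in $I$ can be divided into at most $k+1$ runs with total loss at most
$$\frac{|I|\,T(I)\,\nu(I)}{12k^2}.$$

**Proof:** If $T(I)\nu(I)=0$, one run has no loss. Otherwise put $y_i=\frac12\big(a_i/\nu(I)+b_i/T(I)\big)$. On these products, $y$ is nonincreasing and has range at most 1. Moreover,
$$\operatorname{Cov}_C(a,b)\le T(I)\nu(I)\operatorname{Var}_C(y).$$
A uniformly shifted grid of mesh $1/k$ divides the $y_i$ into at most $k+1$ runs. The expected squared distance from each $y_i$ to the midpoint of its bin is $1/(12k^2)$. Hence some shift gives the bound. ∎

### 5.2 The worst rack

**Proposition 7.** Let $s=\dfrac{\ln(R/K)}{2(K-1)}$. As $R/K\to\infty$, uniformly in $K\ge2$,
$$\sigma_K[R]\sim\frac{\tanh s}s\qquad\text{and}\qquad1-\sigma_K[R]\sim1-\frac{\tanh s}s .$$
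The same holds for $\sigma_K^*[R]$.

**Proof:** By passing to subsequences, it suffices to treat $K\to\infty$ and constant $K$. Fix $0<\varepsilon<1/4$. We have $1-\varphi(s)=\int_0^1\tanh^2(sv)\,dv$, and $\tanh(cx)\le c\tanh x$ for $c\ge1$. Hence, for $c\ge1$,
$$\varphi(s)/c\le\varphi(cs)\le\varphi(s),\qquad 1-\varphi(cs)\le c^2(1-\varphi(s)). \tag{5}$$

*Case 1: $K\to\infty$.* Here $Ks\to\infty$, so (5) gives $K^{-2}=o(1-\varphi(s))$.

For the upper bounds on $\sigma_K^*[R]$, use Proposition 4 with $q=K$, and put $s'=V/(K-2)\sim s$. Then
$$\sigma_K^*[R]\le\frac{1+V\varphi(s')}V,\qquad1-\sigma_K^*[R]\ge\frac{V(1-\varphi(s'))-K^{-2}}{1+V}.$$
Both $V$ and $V\varphi(s')$ tend to infinity. By (5), the right sides are asymptotic to $\varphi(s)$ and $1-\varphi(s)$.

For the converse, take any instance and scale it so that $G=1$. Let $i_0$ be the last index with $b_i>0$, and let $\alpha=a_{i_0}$. On each of the two sides $i\le i_0$ and $i>i_0$, Property 5(i) applies and $y_i$ is monotone. Also $\sum p_iy_i^2=1$. Put
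$$N=\lceil\varepsilon K\rceil,\qquad Y=\sqrt{R/N},\qquad s_1=\frac{\ln(Y/\varepsilon)}{K-3N-4}.$$
Form a ranked partition as follows.

1. Each product with $y_i>Y$ is a class. Since $p_i\ge1/R$, there are fewer than $N$ such products.
2. On each side, group the products with $y_i<\varepsilon$ by $N$ equal bins. By Property 5(i), their total loss is at most $\varepsilon^2/N^2\le K^{-2}$.
3. On each side, group the remaining products by the random bins of Property 5(ii) with parameter $s_1$. This uses at most $\ln(Y/\varepsilon)/s_1+4$ classes in all.

There are at most $K$ classes. All terms of the first sum in (2) are nonnegative, so Property 5 gives
$$\mathbb E\,G(P)\ge(1-\varepsilon^2)\varphi(s_1),\qquad\mathbb E\,(1-G(P))\le1-\varphi(s_1)+K^{-2}.$$
Since $s_1/s\to1/(1-3\varepsilon)$, we conclude by (5), letting $\varepsilon\to0$.

*Case 2: $K$ constant.* Here $\varphi(s)\sim2(K-1)/\ln R\to0$. Proposition 4 gives $\sigma_K^*[R]\le(K-1)/H_R\sim\varphi(s)$. It remains to match this bound, and now no class can be wasted.

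Scale so that $G=1$. We may assume $\gamma\le2K/\ln R$, since otherwise two classes suffice. Put $\tilde a_i=a_i-D/R$, $\|\tilde a\|=\sum p_i|\tilde a_i|$ and $\|b\|=\sum p_i|b_i|$. Let $x$ and $z$ maximize $\ell$ and $g$ among the boundaries. Concavity gives $g(x)\ge x(1-x)g(z)$, so by (3),
$$\|\tilde a\|\,\|b\|=4\ell(x)g(z)\le4\gamma .$$

Call product $i$ *active* if $\tilde a_ib_i\ge\varepsilon^2$ and $|\tilde a_i|\ge\|\tilde a\|/\varepsilon$, and then put $y_i=\sqrt{\tilde a_ib_i}$. The active products form a prefix and a suffix, of total space at most $\varepsilon$, and $y_i$ is monotone on each. Since $\sum p_i\tilde a_ib_i=1$,
$$\sum_{\text{active}}p_iy_i^2\ge1-\varepsilon^2-4\gamma/\varepsilon. \tag{6}$$
For $i$ in the prefix,
$$1\ge\gamma\ge\ell(x_i)g(x_i)/x_i\ge x_iy_i^2\ge y_i^2/R .$$
The suffix is symmetric. Thus $\varepsilon\le y_i\le\sqrt R$ for all active $i$.

Place two copies of $J=[\ln\varepsilon^2,\ \ln(2\sqrt R)]$ end to end. Mark $K-1$ points on them with spacing $h=2|J|/(K-1)$ and a uniform offset. Points in the first copy are logarithms of centers for the prefix. Points in the second copy are logarithms of centers for the suffix.

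Assign each active product to the largest center $c\le2y_i$ of its side, if there is one. Products with the same center form a class, and all other products form one middle class $M$. This partition is ranked and has at most $K$ classes.

Every assigned product has $2cy_i-c^2\ge0$. For large $R$ we have $h>\ln(2/\varepsilon)$, so a center of its side in $[\varepsilon y_i,\,2y_i]$ is the one assigned to $i$. Counting unassigned products as zero, every active $i$ satisfies
$$\mathbb E(2cy_i-c^2)\ge\frac1h\int_{\varepsilon y_i}^{2y_i}(2y_i-c)\,dc=\frac{(2-\varepsilon)^2}{2h}\,y_i^2 .$$

For each class $C\ne M$,
$$|\tilde a_M|\le\frac{\|\tilde a\|}{1-\varepsilon}\le\frac\varepsilon{1-\varepsilon}\,|\tilde a_C| .$$
So (2) with $\alpha=a_M$ gives $G(P)\ge\frac{1-2\varepsilon}{1-\varepsilon}\sum_{C\ne M}p(C)\tilde a_Cb_C$. By Property 5(i) and (6),
$$\mathbb E\,G(P)\ge\frac{1-2\varepsilon}{1-\varepsilon}\cdot\frac{(2-\varepsilon)^2}{2h}\Big(1-\varepsilon^2-\frac{4\gamma}\varepsilon\Big).$$
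Since $h\sim\ln R/(K-1)$ and $\gamma\to0$, letting $\varepsilon\to0$ completes the proof. ∎

For a fixed target share $\rho\in(0,1)$, the least number of classes that secures $\rho$ on all R-location racks is therefore asymptotic to $\ln R/(2\varphi^{-1}(\rho))$. For $\rho=0.9$, this is about $0.86\ln R$.

### 5.3 A given rack

For a continuum rack, let $t'$ be the almost everywhere derivative of $t$, and define
$$\Lambda=\int_0^1\sqrt{\frac{t'(x)}{g(x)}}\;dx .$$

**Proposition 8.** Let $t$ be a continuum rack such that $t(x)-t(0+)$ and $t(1-)-t(1-x)$ are $O(x^\kappa)$ for some $\kappa>0$. Then $\Lambda<\infty$ and
$$\lim_{K\to\infty}K^2(1-\sigma_K(t))=\lim_{K\to\infty}K^2(1-\sigma_K^*(t))=\frac{\Lambda^2}{12}.$$

**Proof:** *Upper bound on the loss.* Let $\lambda>0$ be small, and choose points $0<z_0<\dots<z_M<1$. For $I_j=(z_{j-1},z_j)$ put
$$g_j=\inf_{I_j}g,\qquad S_j=\sqrt{|I_j|\,T(I_j)/g_j}.$$

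Give a class of its own to each product whose block contains some $z_j$. These classes have no loss. On each $I_j$, apply Property 6 with $k=1+\lfloor S_j/\sqrt{12\lambda}\rfloor$. The loss there is at most
$$\lambda g_j\nu(I_j)\le\lambda\int_{I_j}g\,d\nu .$$

The products inside $(0,z_0)$ form one class. On its zone, $g_X(x)\ge x(\bar t-t(z_0))$ and $g(x)\le x(\bar t-t(0+))$. So $g-g_X\le\lambda g$ there, provided that $z_0\le c\lambda^{1/\kappa}$ for a constant $c>0$ depending on the rack. Treat $(z_M,1)$ in the same way. By Property 1, we obtain share at least $1-\lambda$ with at most
$$\frac{\sum_jS_j}{\sqrt{12\lambda}}+3M+3 \tag{7}$$
classes.

To choose the points, fix a small $\delta>0$. Near the ends use $\delta2^{-k}$ and $1-\delta2^{-k}$, for $k$ from 0 up to $O(\ln(1/\lambda))$. Since $g(x)\ge2g(\frac12)\min(x,1-x)$, the intervals between these points have $S_j=O((\delta2^{-k})^{\kappa/2})$. They contribute $O(\delta^{\kappa/2})$ in total. The Cauchy–Schwarz inequality gives $\int_{I_j}\sqrt{t'/g}\le S_j$, so this estimate also proves $\Lambda<\infty$.

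Divide $[\delta,1-\delta]$ into equal intervals. As the mesh tends to zero, the step functions $\sqrt{T(I_j)/|I_j|}$ converge almost everywhere to $\sqrt{t'}$. They are bounded in $L^2$, so they converge in $L^1$. The corresponding part of $\sum S_j$ therefore tends to
$$\Lambda_\delta=\int_\delta^{1-\delta}\sqrt{t'/g}.$$

Given $\Lambda'>\Lambda$, we can thus fix $\delta$ and the mesh so that (7) is at most $\Lambda'/\sqrt{12\lambda}$ for all small $\lambda$. None of these choices depends on the products. Hence $\limsup K^2(1-\sigma_K(t))\le\Lambda^2/12$.

*Lower bound on the loss.* We use the cube-root argument familiar from polygonal approximation (McClure and Vitale, 1975). Assume $\Lambda>0$ and take $\delta$ with $\Lambda_\delta>0$. Let $\psi=\sqrt{t'/g^3}$ on $[\delta,1-\delta]$ and $\psi=0$ elsewhere. First consider the continuous profile $a(x)=1+\int_x^1\psi$. Formula (1) applies to it, with $G=\int g\psi=\Lambda_\delta$.

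For each $K$, take any set $X$ of fewer than $K$ cuts, and add $\lceil\sqrt K\rceil$ equally spaced cuts. This does not increase $G-G(X)$. It leaves at most $(1+o(1))K$ cells, with mesh tending to zero. Cell $I$ contributes
$$-|I|\operatorname{Cov}_I(a,t)=|I|^3e(I)/12$$
to $G-G(X)$, where this equation defines $e(I)\ge0$.

If $a$ and $t$ are differentiable at $x$, their first-order expansions show that $e(I)\to-a'(x)t'(x)$ as $I\ni x$ shrinks. By Hölder's inequality and Fatou's lemma,
$$\liminf_{K\to\infty}K^2(G-G(X))\ge\frac1{12}\liminf_{K\to\infty}\Big(\sum_I|I|\,e(I)^{1/3}\Big)^3\ge\frac1{12}\Big(\int(\psi t')^{1/3}\Big)^3=\frac{\Lambda_\delta^3}{12}.$$

For each $K$, approximate $\ell$ uniformly by interpolants, which come from finite product sets. By (1), both $G$ and $G(X)$ converge, the latter uniformly in $X$. Property 1(i) now gives $\liminf K^2(1-\sigma_K^*(t))\ge\Lambda_\delta^2/12$. Let $\delta\to0$. ∎

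### 5.4 Few classes and an example

Call a continuum rack *regular* if $t\in C^3(0,1)$, $t'>0$, and $(t')^{-1/3}$ is concave. On such racks, $\Lambda$ also controls small $K$.

Let brackets denote divided differences of $F=-g$, so that $F''=t'$. All second-order differences are positive. We use two known results.

- A function $F\in C^4$ with $F''>0$ is matrix convex of order two if and only if $(F'')^{-1/3}$ is concave (Hansen and Tomiyama, 2007, Theorem 2.3).
- A function $F$ is matrix convex of order two if and only if all fourth-order divided differences of $Fq^2$ are nonnegative for every real affine function $q$ (Heinävaara, 2019, Theorem 1.4).

Repeated nodes are allowed by continuity. First take the nodes $x,x,y,y,z$ with $q=c_1(\cdot-y)+c_2(\cdot-x)$. Then take the nodes $y,x,x,x,z$ with $q=c_1+c_2(\cdot-x)$. The two resulting quadratic forms in $(c_1,c_2)$ are nonnegative. So on a regular rack, for all $x,y,z\in(0,1)$,
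$$[x,x,z]\,[y,y,z]\ge[x,y,z]^2, \tag{8}$$
$$[y,x,z]\,[y,x,x,x,z]\ge[y,x,x,z]^2. \tag{9}$$
Inequalities of type (8) go back to Kraus (1936).

**Property 9.** On a regular rack, let $L$ be the chord of $g$ over a closed interval $I\subset(0,1)$, and let $\lambda=\max_I(1-L/g)$. Then
$$\int_I\sqrt{t'/g}\ \ge\ \sqrt8\,\arcsin\sqrt\lambda .$$

**Proof:** Let $z$ be a maximizer, which is interior, and let $\tau$ be the tangent line of $g$ at $z$. Then $L=(1-\lambda)\tau$. The function
$$f(x)=1-\frac{g(x)}{\tau(x)}=\frac{(x-z)^2\,[x,z,z]}{\tau(x)}$$
vanishes at $z$ and equals $\lambda$ at both ends of $I$. We have $(\tau^2f')'=\tau t'>0$ and $f'(z)=0$. So $f$ is strictly monotone on each side of $z$.

Put
$$A(x)=\frac{[x,x,z]}{[x,z,z]},\qquad B(x)=\frac{\tau(z)}{\tau(x)}.$$
Logarithmic differentiation gives $(x-z)f'/f=A+B$. Also $t'(x)=2[x,x,x]$ and $g=(1-f)\tau$. Therefore, for $x\ne z$,
$$\frac{\sqrt{t'/g}}{|f'|}=\sqrt{\frac2{f(1-f)}}\;\frac{\sqrt{[x,x,x]/[x,z,z]}}{A+B}\ \ge\ \sqrt{\frac2{f(1-f)}}\;\frac A{A+B}. \tag{10}$$
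The inequality is (8) applied to the triple $(x,z,x)$.

Let $x<z<y$ satisfy $f(x)=f(y)=v$. The function $(1-v)\tau-g$ differs from $F$ by an affine function. It vanishes at $x$ and $y$ and equals $-v\tau(z)$ at $z$. Hence
$$[x,y,z]=\frac{v\,\tau(z)}{(z-x)(y-z)}.$$
By the formula for $f$, we also have $[x,z,z]=v\tau(x)/(x-z)^2$, and likewise for $y$. So (8) gives
$$A(x)A(y)\ge\frac{[x,y,z]^2}{[x,z,z]\,[y,z,z]}=B(x)B(y).$$
Equivalently, the values of $A/(A+B)$ at $x$ and at $y$ sum to at least 1. Substituting $v=f$ on both sides of $z$ and using (10),
$$\int_I\sqrt{t'/g}\ge\int_0^\lambda\sqrt{\frac2{v(1-v)}}\,dv=\sqrt8\arcsin\sqrt\lambda .\qquad∎$$

**Proposition 10.** On a regular rack with $\Lambda\le\sqrt2\,\pi K$,
$$\sigma_K(t)\ge\cos^2\frac\Lambda{\sqrt8\,K}.$$

**Proof:** Choose $K-1$ cuts $X$ that divide $\int\sqrt{t'/g}$ equally. By Property 9, with a limit for the two end cells,
$$g_X\ge g\cos^2\frac{\Lambda}{\sqrt8K}.$$
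By (1), $G(X)/G$ satisfies the claimed bound. It remains to move the cuts to boundaries without decreasing $G(X)$.

Suppose that a cut $x$ lies inside a block, and let $y<x<z$ be its neighbors in $X\cup\{0,1\}$. Let $N(x)\ge0$ be the height of $\ell$ at $x$ above its chord over $[y,z]$. By (1),
$$G(X)=G(X\setminus\{x\})+(z-y)\,N(x)\,[y,x,z].$$
As a function of $x$, $[y,x,z]$ has first derivative $[y,x,x,z]$ and second derivative $2[y,x,x,x,z]$. So (9) says that its reciprocal is concave. This remains true in the limits $y=0$ and $z=1$.

On the intersection of the block with $(y,z)$, the function $N$ is affine. A nonnegative affine function divided by a positive concave function is quasiconvex. Since $G(X)$ is continuous in $x$ on $[y,z]$, we can move $x$ to an end of this intersection without decreasing $G(X)$. The cut then becomes a boundary or merges with a neighbor.

After at most $K-1$ moves, all cuts are boundaries and they define a ranked partition. ∎

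**Example.** The racks $t=x^{1/k}$ with $k=1,2,3$ are the linear, square-in-time and cubic-in-time racks. They are regular, and $g=\frac k{k+1}\,x(1-x^{1/k})$. Substituting $v=x^{1/k}$ gives
$$\Lambda=\int_0^1\sqrt{\frac{k+1}{v(1-v)}}\,dv=\pi\sqrt{k+1}.$$
The function $w=\frac{k+1}k\sum_{j=0}^{k-1}x^{j/k}$ is concave. Propositions 2, 8 and 10 give Table 2.

**Table 2.** Shares secured for every product set

| Rack | $\sigma_2=\sigma_2^*$ | $\sigma_3\ge$ | $\sigma_4\ge$ | $\sigma_5\ge$ | $\lim K^2(1-\sigma_K)$ |
|---|---|---|---|---|---|
| linear | $1/2$ | 0.750 | 0.853 | 0.904 | $\pi^2/6$ |
| square-in-time | $4/9$ | 0.642 | 0.785 | 0.859 | $\pi^2/4$ |
| cubic-in-time | $9/22$ | 0.544 | 0.722 | 0.815 | $\pi^2/3$ |

The entries for $K=2,\dots,5$ remain lower bounds for R-location racks whose $t_j$ are the cell averages of these profiles, because all zone means are unchanged. Shares are invariant under increasing affine changes of $t$, so this includes Yang's linear case.

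## 6. Conclusion

We measured a class-based layout by the share it secures of the saving of fully dedicated storage. For two classes, the worst-case share over R-location racks is exactly $1/H_R$, and Yang's heuristic attains it. For K classes, it follows the law $(\tanh s)/s$ as $R/K\to\infty$, so a fixed share requires a number of classes logarithmic in $R$. On a fixed continuum rack with Hölder ends, the single number $\Lambda$ gives the limit of $K^2$ times the worst lost share. The recommendation of three to five classes thus has a demand-free justification on linear and square-in-time racks, but not on arbitrary racks.

For $K\ge3$, we obtained sharp asymptotics and finite bounds, but not exact values. Proposition 10 does not cover rectangular racks that are not square in time, although Propositions 2 and 8 do. It also remains open how the guarantees change when the products in a class can share space.

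## Reference

Hansen, F. and Tomiyama, J. (2007), Differential analysis of matrix convex functions, *Linear Algebra and its Applications*, 420, 102–116.

Hausman, W. H., Schwarz, L. B. and Graves, S. C. (1976), Optimal storage assignment in automatic warehousing systems, *Management Science*, 22(6), 629–638.

Heinävaara, O. (2019), Characterizing matrix monotonicity of fixed order on general sets, arXiv:1906.06155.

Kraus, F. (1936), Über konvexe Matrixfunktionen, *Mathematische Zeitschrift*, 41, 18–42.

Lev, V. F. (2015), Discrete norms of a matrix and the converse to the expander mixing lemma, *Linear Algebra and its Applications*, 483, 158–181.

Magnanti, T. L. and Stratila, D. (2004), Separable concave optimization approximately equals piecewise linear optimization, *Proceedings of IPCO 2004*, 234–243.

McAfee, R. P. (2002), Coarse matching, *Econometrica*, 70(5), 2025–2034.

McClure, D. E. and Vitale, R. A. (1975), Polygonal approximation of plane convex bodies, *Journal of Mathematical Analysis and Applications*, 51, 326–358.

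Rosenblatt, M. J. and Eynan, A. (1989), Deriving the optimal boundaries for class-based automatic storage/retrieval systems, *Management Science*, 35(12), 1519–1524.

Schuchman, L. (1964), Dither signals and their effect on quantization noise, *IEEE Transactions on Communication Technology*, 12(4), 162–165.

Shao, R. (2016), Generalized coarse matching, *Games and Economic Behavior*, 100, 142–148.

Tompkins, J. A. and White, J. A. (1984), *Facilities Planning*, Wiley, New York.

Wilson, R. (1989), Efficient and competitive rationing, *Econometrica*, 57(1), 1–40.

Yang, M. (2003), Analysis and optimization of a 2-class-based dedicated storage system, *Journal of the Korean Institute of Industrial Engineers*, 29(3), 222–229.

Yu, Y., de Koster, R. B. M. and Guo, X. (2015), Class-based storage with a finite number of items: using more classes is not always better, *Production and Operations Management*, 24(8), 1235–1247.
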